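# Approximation Schemes for Budgeted Arc Upgrading in Planar Networks with Bounded Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

The budgeted minimum cost flow problem asks for $K$ arcs whose upgrade minimizes the cost of supplying all sinks. Its uncapacitated single-source case is inapproximable in general and solvable in pseudo-polynomial time on graphs of bounded treewidth. We study uncapacitated planar networks with non-negative costs in which an upgrade lowers the cost of an arc by at most a constant factor.

If every arc has a return path of at most a constant times its cost, as on two-way roads, we obtain a polynomial-time approximation scheme. Without this condition we obtain a quasi-polynomial one. Neither scheme exceeds the budget. Both allow several upgrade levels, arbitrary prices and any number of sources of unlimited supply, so they also cover the accessibility arc upgrading problem on these networks. Unless $\mathcal P=\mathcal{NP}$, the polynomial scheme needs both planarity and the bound on the speed-up, and it cannot be made fully polynomial.

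**Keywords:** Minimum cost flow, arc upgrading, budgeted optimization, planar graphs, approximation schemes

## 1 Introduction

**Motivation** The operator of a road network can afford to improve a limited number of road sections. Afterwards every user takes a fastest route, and the operator wants the total travel time to be small. Büsing, Kirchner, Koster and Thome [2015] model this decision as the budgeted minimum cost flow problem with unit upgrading cost, BMCF(K). For one source and no capacities they prove that no approximation factor can be guaranteed unless $\mathcal P=\mathcal{NP}$. Their algorithms require few sinks, a tree-like network or bounded treewidth.

These results leave the motivating case undecided. A street grid has many sinks and large treewidth. On the other hand, the hard instances are not planar, and their upgrades reduce travel times to zero, whereas an improved road is faster by a moderate factor. We show that for planar networks with such upgrades the optimum can be approximated arbitrarily well.

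**Related Work** Maya Duque et al. [2013] introduce the more general accessibility arc upgrading problem (AAUP). It has several centres, several upgrade levels per arc and arbitrary prices. They give an integer program and heuristics. Demgensky et al. [2002] approximate a related single-sink problem on series-parallel graphs. Bullinger et al. [2026] give exact algorithms for few travellers in a related edge upgrading model.

Other work combines prices and lengths without a hard budget. Meyerson et al. [2008] approximate the sum of construction and routing cost within a logarithmic factor. Hershkowitz and Huang [2025] and Hershkowitz et al. [2026] treat length-constrained trees in planar graphs with length slack $1+\varepsilon$. Chekuri and Jain [2026] treat length-constrained and buy-at-bulk problems in planar digraphs. These algorithms need no bound on the speed-up, but their guarantees on the construction cost are logarithmic or polylogarithmic.

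The closest approximation scheme is that of Cohen-Addad et al. [2019] for planar facility location. Like them, we reduce to one distance scale and guess distances at logarithmically many portals. Encoding these distances by their differences goes back to Arora et al. [1998]. Le [2026] obtains further schemes by embedding planar metrics into graphs of treewidth $O(\log n/\varepsilon)$. In these works the metric is fixed, whereas in our problem it is chosen by the solution.

**Contribution** Consider uncapacitated planar instances of the BMCF(K) problem with one source, or of the AAUP, with non-negative costs and constant speed-up. For every fixed $\varepsilon>0$ we find a solution within the budget whose cost is at most $1+\varepsilon$ times the optimum. The running time is

- polynomial if every arc has a return path of at most a constant times its cost (Theorem 16);
- quasi-polynomial on all planar digraphs (Theorem 17).

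We are not aware of an earlier approximation scheme for either problem on planar networks.

The difficulty is that upgraded paths are shared by many users and may cross a separator many times. Two arguments deal with this. First, random priorities thin out an optimal solution. Only $O(\log n)$ of the remaining segments cross any separator, and an average user changes paths only $O(\log n)$ times. Second, each time an end of a segment is cut again, we record the cut twice as precisely. The errors then form a geometric series. Suitably balanced separators keep the description of all cuts at a separator within $O(\log n)$ bits.

**Outline** Section 2 defines the problem and shows what cannot be achieved. Section 3 develops a dynamic program and the thinning argument. Section 4 derives the two schemes, and Section 5 lists what remains open.

## 2 Problem Definition and Complexity

We state the problem in a form that contains both models, and then examine the role of our assumptions.

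### 2.1 Problem Definition

**Definition 1 (The Upgrading Problem).** *We are given a digraph $G=(V,A)$, a set $S\subseteq V$ of sources, demands $q(v)\ge0$ and a budget $K$. Each arc $a$ has a regular cost $\bar c(a)\ge 0$ and a list of levels. A level consists of a non-negative price and a cost in $[0,\bar c(a)]$. One level has price $0$ and cost $\bar c(a)$.*

*A plan $U$ selects one level per arc. It is feasible if its total price is at most $K$. With $d_U$ denoting distances under the selected costs, we seek a feasible plan that minimizes*
$$c(U)=\sum_{v\in V}q(v)\,d_U(S,v).$$

Without capacities, an optimal flow uses shortest paths. The single-source BMCF(K) problem with non-negative costs is therefore the case in which $|S|=1$ and each arc has one additional level, of price 1. The AAUP is obtained by reversing all arcs. An undirected edge can be replaced by two opposite arcs, since a shortest path forest uses at most one of them.

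All data are rational, $n=|V|$, and every vertex is reachable from $S$. We write $\bar d$ for distances under the regular costs, $D(x)=\bar d(S,x)$, and $\mathrm{OPT}$ for the optimal value. A digraph is planar if its underlying undirected graph is planar.

**Definition 2.** *An instance has speed-up $\rho$ if every level of every arc $a$ has cost at least $\bar c(a)/\rho$. It has detour factor $\beta$ if $\bar d(y,x)\le\beta\,\bar c(a)$ for every arc $a=(x,y)$.*

We take $\rho$ and $\beta$ to be positive integers. Undirected networks have detour factor 1. Larger values admit one-way streets.

### 2.2 Complexity

The following bounds are simple consequences of known results.

**Theorem 3.** *Consider the uncapacitated single-source BMCF(K) problem with detour factor 1, and assume $\mathcal P\ne\mathcal{NP}$.*

1. *On planar graphs with speed-up 2 there is no fully polynomial approximation scheme.*
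2. *On planar graphs with unrestricted speed-up no approximation factor is achievable in polynomial time.*
3. *On general graphs with speed-up 2 no factor below $1+1/(2e)$ is achievable in polynomial time.*

*Proof.* In all three constructions each edge stands for two opposite arcs.

1. The rectilinear Steiner arborescence problem asks whether given points in the first quadrant can be joined to the origin by monotone axis-parallel paths whose union has length at most $K$. It is strongly $\mathcal{NP}$-complete [Shi and Su, 2005], and for integer points the paths may be taken on the integer grid [Rao et al., 1992]. Give each grid edge regular cost 2 and lower cost 1. Put the source at the origin and a unit demand at each point. Then $\mathrm{OPT}=\sum_v q(v)\|v\|_1$ exactly for yes-instances. All objective values are polynomially bounded integers, so a fully polynomial scheme would decide this.

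2. Use the same grid with costs 1 and 0, and let one of the points be the source. Then $\mathrm{OPT}=0$ if and only if the points have a rectilinear Steiner tree of length at most $K$. Deciding this is strongly $\mathcal{NP}$-complete [Garey and Johnson, 1977].

3. For every $\xi>0$ it is $\mathcal{NP}$-hard to distinguish set systems in which $K$ sets cover all $m$ elements from those in which any $K$ sets miss at least $(1/e-\xi)m$ elements [Feige, 1998]. Join the source to each set by an edge with costs 2 and 1. Join each set to its elements by edges with both costs equal to 1. Give each element unit demand. An element is at distance 2 if the arc from the source to one of its sets is upgraded, and at distance 3 otherwise. The optimum is thus $2m$ in the first case and at least $(2+1/e-\xi)m$ in the second. □

## 3 A Dynamic Program for Planar Networks

In this section $G$ is planar with speed-up $\rho$. No detour factor is assumed. We fix an integer $k\ge2$ and put
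$$\eta=1/k,\qquad \Gamma=\rho k,\qquad \Lambda=4k\rho\,\Gamma^{k-1},\qquad h=\lceil\log_2 n\rceil+1 .$$
The $O$-notation hides factors depending on $\rho$, $\beta$ and $k$.

For the analysis, fix an optimal plan $U^*$ and let $\varphi(x)=d_{U^*}(S,x)$. Then
$$\varphi(x)\le D(x)\le\rho\,\varphi(x)\qquad\text{and}\qquad\varphi(y)\le\varphi(x)+\bar d(x,y).$$
In particular, $C_0=\sum_v q(v)D(v)$ is at most $\rho\,\mathrm{OPT}$. We may assume $C_0>0$.

### 3.1 Classes of demand vertices

We first divide the demand into classes that interact only through the budget. This combines the shifting technique of Baker [1994] with the layering of Thorup [2004]. In a rooted forest, a *root path* joins a vertex to its root, regardless of arc directions.

**Lemma 4.** *In polynomial time one can find disjoint sets of demand vertices, called classes, such that the remaining vertices contribute at most $2\eta C_0$ to $C_0$. For each class $Q$ one also finds a unit of cost, a subgraph $H$ and a rooted spanning forest $B$ of $H$. Measured in this unit, they satisfy the following.*

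1. *$1\le D(v)\le\Lambda$ for all $v\in Q$.*
2. *Each root path of $B$ has total regular cost at most $\Lambda$ and is a union of at most $4k$ directed paths. Adding a vertex adjacent to all roots leaves $H$ planar.*
3. *For each $v\in Q$, some shortest $S$–$v$ path under $U^*$ has a final part $P_v$ that lies in $H$ and starts at a vertex $x$ with $D(x)\le\eta$. Paths $P_v$ of different classes share no arc.*

*Proof.* Discard the vertices with $D(v)=0$. Give every other demand vertex the index $\lfloor\log_\Gamma D(v)\rfloor$. Discard the residue class of indices modulo $k$ that contributes least to $C_0$. This loses at most $\eta C_0$. The remaining vertices form bands $\theta\le D(v)<\Gamma^{k-1}\theta$, where the values $\theta$ of different bands differ by a factor of at least $\Gamma^k$. The unit of a band is $\theta$.

Take a shortest $S$–$v$ path under $U^*$. All its vertices $x$ satisfy $D(x)\le\rho D(v)<\eta\Gamma^k\theta$. Let $P_v$ start at its last vertex with $D(x)<\eta\theta$. The heads of the arcs of $P_v$ then have $D$-values in $[\eta\theta,\eta\Gamma^k\theta)$. Hence different bands share no arc.

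Fix a band and scale so that $\theta=1$. Each $P_v$ has regular cost at most $\Lambda_1=\rho\Gamma^{k-1}$. Delete all arcs of larger regular cost and treat each weak component separately.

Let $Y_0$ consist of one vertex. For odd $i$, let $Y_i$ be the set of vertices reachable from $Y_{i-1}$ at regular cost at most $\Lambda_1$. For even $i>0$, let $Y_i$ be the set of vertices from which $Y_{i-1}$ is so reachable. These sets are weakly connected and exhaust the component. Layer $0$ is $Y_0$, and layer $i$ is $Y_i\setminus Y_{i-1}$. Attaching each layer to $Y_{i-1}$ by a shortest path forest gives a spanning tree. If $P_v$ meets $Y_i$, it lies in $Y_{i+2}$. Thus it occupies at most three consecutive layers.

Group the layer indices into slabs of $4k$ consecutive integers. Discard the demand vertices in the first two and last two layers of each slab. The $k$ offsets divisible by 4 discard disjoint sets, so the best one loses at most an $\eta$-fraction of the contribution to $C_0$.

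The remaining demand vertices of the band in one slab form a class. Let $H$ be induced by the slab, and let $B$ be the restriction of the spanning tree to it. Statements 1 and 3 follow. A root path consists of at most one directed path of regular cost at most $\Lambda_1$ per layer. Contracting all earlier layers to one vertex proves the planarity statement. If there are no earlier layers, $B$ has only one root. □

Let $K_Q$ be the price that $U^*$ pays on the arcs of the paths $P_v$ with $v\in Q$. Then $\sum_QK_Q\le K$. From now on we consider a single class and use its unit, except in Algorithm 1 and Theorem 9.

### 3.2 Regions and certificates

The graph $H$ has a tree decomposition $\mathcal T$ with $O(n)$ nodes and maximum degree 3 in which each bag $W_f$ is a union of at most three root paths of $B$. This is the standard construction [see Eppstein, 1999]: add the vertex of Lemma 4, triangulate, and join two faces whenever they share a non-tree edge. For each $v\in Q$ fix a node $f_v$ with $v\in W_{f_v}$.

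A *region* is a subtree $R$ of $\mathcal T$ whose set $N(R)$ of outside neighbours has at most two elements. There are $O(n^2)$ regions. A *split* of $R$ is a set $Z\subseteq R$ of one or two nodes such that all components of $R-Z$ are regions. There are at most six such components.

A *hierarchy* is a rooted tree of regions with root $\mathcal T$. Each of its regions $R$ has a split $Z_R$, and the children of $R$ are the components of $R-Z_R$. Every node $f$ of $\mathcal T$ lies in the split of exactly one region $R(f)$. We set
$$W_R=\bigcup_{f\in N(R)\cup Z_R}W_f ,$$
which is a union of at most 12 root paths.

**Lemma 5.** *Every node of a region belongs to some split of that region. Every hierarchy, with the bags $W_R$, is a tree decomposition of $H$.*

*Proof.* Let $f\in R$. If $|N(R)|\le1$, then $\{f\}$ is a split. If $N(R)=\{g_1,g_2\}$, let $m\in R$ be the common node of the three paths between $f,g_1,g_2$. A component of $R-\{f,m\}$ with three outside neighbours would connect two of $f,g_1,g_2$ while avoiding $m$. Hence $\{f,m\}$ is a split.

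For a child $R'$ of $R$ we have $N(R')\subseteq N(R)\cup Z_R$. The regions $R$ with $f\in N(R)\cup Z_R$ therefore form a subtree of the hierarchy with top $R(f)$. If $f$ and $g$ are adjacent in $\mathcal T$, then one of $R(f),R(g)$ contains the other, and the smaller one belongs to both subtrees. Consequently the regions whose bags contain a given vertex of $H$ are connected. Finally, $W_f\subseteq W_{R(f)}$. □

The dynamic program will choose a hierarchy together with bounds on distances. Fix $\mu>0$. A *claim* is a pair $(x,\ell)$, where $x\in V$ and $\ell\in[0,\Lambda]$ is a multiple of $\mu$. It asserts that $x$ is at distance at most $\ell$ from $S$.

As in Theorem 9 of Büsing et al. [2015], we connect selected vertices by optimal single-sink solutions. Let $\operatorname{pr}(x,y,t)$ be the least price of an $x$–$y$ walk with levels on its arcs whose costs, each rounded up to a multiple of $\mu$, sum to at most $t$. For $t\le\Lambda$ this is a shortest path computation on pairs of a vertex and an accumulated rounded cost. It takes time polynomial in the input size and $1/\mu$.

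**Definition 6 (Certificate).** *Let $\mathcal F$ be a family of sets of claims. A certificate consists of a hierarchy, a set $M_R\in\mathcal F$ for each of its regions, and a set of derivations. A derivation of $(y,\ell)\in M_R$ at $R$ is of one of two kinds.*

- *It has price $0$ and requires $D(y)\le\ell$.*
- *It uses a claim $(x,\ell')\in M_R$ with $\ell'<\ell$ and has price $\operatorname{pr}(x,y,\ell-\ell')<\infty$.*

*For every claim, each connected component of the regions that contain it must include a derivation of it. The price of the certificate is the total price of its derivations. Its value is $\sum_{v\in Q}q(v)\operatorname{val}(v)$, where*
$$\operatorname{val}(v)=\min\Big(\{D(v)\}\cup\{\ell+\bar d(x,v):(x,\ell)\in M_{R(f_v)}\}\Big).$$

**Lemma 7.** *A certificate yields a plan $U$ of no greater price such that $d_U(S,v)\le\operatorname{val}(v)$ for all $v\in Q$.*

*Proof.* On each arc, select the level of least cost used by the walk of any derivation. Select the regular level on all other arcs. Every claim of the certificate has a derivation, which uses at most one claim, and that claim has a smaller bound. By induction on $\ell$, all claims hold under $U$. □

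**Lemma 8.** *One can compute a list of certificates such that, for every certificate, the list contains one whose price is no greater and whose value is greater by at most $\eta\,q(Q)$. The running time is polynomial in the input size, $1/\mu$, $|\mathcal F|$ and $\max_{M\in\mathcal F}2^{|M|}$.*

*Proof.* Round each term $q(v)\operatorname{val}(v)$ up to a multiple of $\eta\,q(Q)/n$. The total error is at most $\eta\,q(Q)$, and only $O(n)$ rounded sums occur.

Consider a region $R$, sets $M^+\subseteq M\in\mathcal F$ and a rounded sum $t$. A partial certificate for these data is defined on $R$ and its descendants. It has $M_R=M$, and the vertices $v$ with $f_v\in R$ have rounded value $t$. It satisfies Definition 6, except that for a claim in $M\setminus M^+$ the component containing $R$ needs no derivation. Let $\operatorname{best}(R,M,M^+,t)$ be the least price of a partial certificate.

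To compute this entry, enumerate a split $Z$ and entries $(R_j,M_j,M_j^+,t_j)$ for the components of $R-Z$, subject to two conditions:

- $M_j\setminus M_j^+\subseteq M$ for all $j$;
- $t$ equals $\sum_jt_j$ plus the rounded terms of the vertices with $f_v\in Z$.

Add the entries of the children and the prices of cheapest derivations at $R$ for all claims in $M^+\setminus\bigcup_jM_j^+$. Take the minimum over all choices.

Each choice gives a partial certificate. Indeed, a component that contains $R_j$ but not $R$ belongs to a claim outside $M$, which lies in $M_j^+$. A claim in $M^+$ is derived at $R$ or in its component below a child.

Conversely, take any partial certificate. Let $M_j^+$ consist of the claims of $M_j$ whose component at $R_j$, restricted to $R_j$ and its descendants, includes a derivation. This is one of the enumerated choices, and all claims in $M^+\setminus\bigcup_jM_j^+$ must be derived at $R$. The recursion is therefore exact.

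For each $t$, the list contains a certificate attaining $\min_M\operatorname{best}(\mathcal T,M,M,t)$, if this minimum is finite. □

**Algorithm 1: Planar upgrading**

1. Compute the classes of Lemma 4.
2. For each class, choose $\mu$ and $\mathcal F$ as in Section 4 and compute the list of Lemma 8.
3. Convert all values to the original unit and round them up to multiples of $\eta C_0/n$. Select one certificate per class, with total price at most $K$ and least total rounded value.
4. On each arc, select the level of least cost among the plans of the chosen certificates.

Step 3 is a multiple-choice knapsack problem with $O(n)$ possible total values. It is solved by storing the least price for each value.

**Theorem 9.** *Suppose that every class $Q$ has a certificate of price at most $K_Q$ and value at most $\sum_{v\in Q}q(v)(\varphi(v)+\kappa\eta)$, in the unit of $Q$. Then Algorithm 1 returns a feasible plan of cost at most $(1+(\kappa+4)\rho\eta)\,\mathrm{OPT}$.*

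*Proof.* By Lemma 8 the lists contain certificates of total price at most $K$ whose error is at most $(\kappa+1)\eta\,q(Q)$ units in each class. The unit of $Q$ is at most $D(v)$ for every $v\in Q$, so these errors sum to at most $(\kappa+1)\eta C_0$. Step 3 adds at most $\eta C_0$. Vertices outside the classes cost at most $2\eta C_0$. Now apply Lemma 7 and $C_0\le\rho\,\mathrm{OPT}$. □

### 3.3 Port systems

To construct a certificate we will specify only vertices and paths. The distance bounds are then determined by a fixed rule.

Let $\delta$ be the reciprocal of a positive integer and put $\delta_r=2^{-r}\delta$. Let $\langle t\rangle_r$ be the least multiple of $\delta_r$ that is at least $t+\delta_r$. Thus $\langle t\rangle_r\le t+2\delta_r$.

**Definition 10 (Port System).** *A port is a pair $(x,r)$ of a vertex and an integer $r\ge0$, its rank. A port system consists of a hierarchy and, for each region $R$, a finite set $\Pi_R$ of ports and a set of links. A link at $R$ is a directed walk in $G$ with levels on its arcs. It has one target port in $\Pi_R$ and ends at the vertex of that port. Every port of $\Pi_R$ is the target of a trivial link without arcs.*

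*The label $\ell_R(p)$ of $p=(y,r)\in\Pi_R$ is the least value obtainable by the following rules.*

- *(L1) The value $\langle D(y)\rangle_r$ is obtainable.*
- *(L2) If $\ell'$ is obtainable at $R$ for a port with vertex $x$, and a link at $R$ of cost $c$ leads from $z$ to $p$, then $\langle\ell'+\bar d(x,z)+c\rangle_r$ is obtainable.*
- *(L3) Any value obtainable for $p$ at an adjacent region that also has $p$ as a port is obtainable.*

*The claim set $M_R$ consists of all pairs $(y,\ell_R(p))$ with $p=(y,r)\in\Pi_R$ and $\ell_R(p)\le\Lambda$.*

**Lemma 11.** *Suppose that all ranks are at most $r^*$, that $\mu=\delta_{r^*}/n$, and that all claim sets belong to $\mathcal F$. Then there is a certificate whose price is at most the total price of the links. It satisfies $\operatorname{val}(v)\le\ell_R(p)+\bar d(x,v)$ for $R=R(f_v)$ and every $p=(x,r)\in\Pi_R$.*

*Proof.* By (L3), the label of a port is constant on each component of the regions that have this port. For every such component with label $\ell\le\Lambda$, choose one application of (L1) or (L2) that produces $\ell$. In (L2) we may assume by monotonicity that $\ell'$ is itself a label, and then $\ell'<\ell$.

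Rule (L1) gives a derivation of price 0. For (L2), a shortest regular $x$–$z$ path followed by the link contains an $x$–$y$ path with fewer than $n$ arcs. Rounding its costs adds at most $n\mu\le\delta_r$. Hence $\operatorname{pr}(x,y,\ell-\ell')$ is at most the price of the link. Each link has one target and is chosen at most once.

The bound on $\operatorname{val}(v)$ is immediate if $\ell_R(p)\le\Lambda$. Otherwise it follows from $\operatorname{val}(v)\le D(v)\le\Lambda$. □

### 3.4 Thinning an optimal solution

Let $0<\lambda\le1$ and $0\le\Delta\le\lambda$. Suppose that $V(H)$ is partitioned into *cells* such that $\bar d(y,z)\le\Delta$ whenever $y$ and $z$ share a cell.

A *jump* from $x'$ to $x$ consists of an $x'$–$y$ path and a $z$–$x$ path, where $y$ and $z$ share a cell. Each of the two is a subpath of some $P_u$ with $u\in Q$ and has cost less than $\lambda$ under $U^*$. Every jump satisfies
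$$\varphi(x')\le\varphi(y)\le\varphi(z)+\Delta\le\varphi(x)+\Delta.\tag{1}$$

The next lemma counts record minima in a random order, as in the least-element lists of Cohen [1997].

**Lemma 12.** *There are pairwise arc-disjoint subpaths of the paths $P_u$, called kept segments, and a route for each $v\in Q$. The route is a sequence of kept segments and $J_v$ jumps leading from the first vertex of some $P_u$ to $v$. They satisfy the following.*

1. *Each cell meets at most two kept segments that have more than one arc.*
2. *$\sum_{v\in Q}q(v)J_v\le h\,q(Q)$.*
3. *The route of $v$ has at most $3\Lambda/\lambda+3J_v$ kept segments. Their total cost under $U^*$ is at most $\varphi(v)+\Delta J_v$.*

*Proof.* The function $\varphi$ is non-decreasing along $P_u$. Call an arc of $P_u$ *rising* if $\lfloor\varphi/\lambda\rfloor$ increases on it. The *breakpoints* of $P_u$ are its two ends and the ends of its rising arcs. They divide $P_u$ into *segments*. On a segment with more than one arc, $\lfloor\varphi/\lambda\rfloor$ is constant. The *core* of a segment is its head if it is a single arc, and its whole vertex set otherwise.

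Give each $u\in Q$ an independent key, uniform in $[0,1]$. The *owner* of a cell is the vertex $u$ of least key whose path $P_u$ meets the cell. Keep a segment of $P_u$ if $u$ owns every cell that meets its core. The head of each arc of a segment lies in its core, so kept segments are arc-disjoint.

The kept segments with more than one arc that meet a given cell all lie on the path of its owner. This path has at most one such segment for each value of $\lfloor\varphi/\lambda\rfloor$. At most two values occur in a cell. This proves statement 1.

We construct the route of $v$ backwards. The current position is a breakpoint $x$ of a path $P_u$, initially $x=u=v$. Stop if $x$ is the first vertex of $P_u$. Otherwise examine the segment of $P_u$ that ends at $x$.

- If it is kept, add it to the route and move to its first vertex.
- If not, let $u'$ have the least key among the owners of the cells that meet its core. Choose a core vertex $z$ in a cell owned by $u'$, and a vertex $y$ of $P_{u'}$ in that cell. Let $x'$ be the last breakpoint of $P_{u'}$ that is not after $y$. Add the jump from $x'$ to $x$ and continue at $x'$ on $P_{u'}$.

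Each step moves backwards on the current path or decreases the current key. The construction therefore ends.

To count jumps, reveal the keys one at a time, starting with that of $v$. When a segment is examined, reveal the remaining keys of all paths that meet a cell meeting its core. After each step the current key is the least one revealed. Every jump thus produces a new record minimum. The next key to be revealed is determined by the keys already seen, so the revealed values are independent and uniform. The expected number of records is at most $\sum_{i\le n}1/i\le h$. Hence some choice of keys satisfies statement 2.

A kept segment from $a$ to $b$ costs $\varphi(b)-\varphi(a)$. Together with (1), this gives the cost bound in statement 3. By (1), a jump lowers $\lfloor\varphi/\lambda\rfloor$ by at most 1. The route therefore has at most $\Lambda/\lambda+J_v$ rising segments. Of two consecutive segments of a path, at least one is rising. The number of kept segments is thus at most $2(\Lambda/\lambda+J_v)+J_v+1\le 3\Lambda/\lambda+3J_v$. □

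The random keys serve only to prove existence. They are not used by the algorithm.

## 4 Approximable Cases

We now construct families $\mathcal F$ that satisfy the hypothesis of Theorem 9. The family has polynomial size for a bounded detour factor and quasi-polynomial size in general.

### 4.1 Planar digraphs with bounded detour factor

Let the instance have detour factor $\beta$, and put
$$\lambda=\frac{\eta}{\beta\rho h},\qquad\delta=\frac{\eta\lambda}{\Lambda},\qquad L=\frac{\beta\Lambda}{\delta}+1=O(\log n).$$
Then $4\delta\le\lambda\le\eta/h$.

Give each edge of the underlying undirected graph a length $w$ equal to $\beta$ times the least regular cost of an arc joining its ends. The resulting distance satisfies $\bar d(x,y)\le d_w(x,y)$. Root paths have $w$-length at most $\beta\Lambda$. A path of cost less than $\lambda$ under $U^*$ has $w$-length at most $\eta/h$.

**Portals and anchors** The depth of $x\in V(H)$ is the $w$-length of its root path. Let $\pi_r(x)$ be the vertex nearest the root on this path that has the same value of $\lfloor\text{depth}/\delta_r\rfloor$ as $x$. Then $d_w(x,\pi_r(x))\le\delta_r$, and every bag that contains $x$ contains $\pi_r(x)$.

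We call $\pi_0(x)$ the *portal* of $x$. The vertices with a common portal form a cell. Cells are subtrees of $B$, and a root path meets at most $L$ of them. We apply Lemma 12 to these cells with $\Delta=2\delta$.

We also use the sparse cover theorem of Busch et al. [2014]; see also Filtser [2024, Table 1]. It gives an absolute constant $\gamma\ge1$ with the following property. For every planar graph with edge lengths and every $t>0$, one can compute in polynomial time a family of vertex sets such that

- each set has diameter at most $\gamma t$;
- each ball of radius $t$ lies in one of the sets;
- each vertex lies in at most $\gamma$ sets.

Apply this to $d_w$ with $t=3\eta/h$, after contracting edges of length zero. Fix one vertex in each set as its *anchor*.

For a region $R$, the set $\Pi_R$ will contain all portals in $W_R$ and the anchors of all sets containing one of these portals, each with rank 0. Further ports arise from cutting the kept segments.

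**Cutting the kept segments** For each end of each kept segment, choose a node of $\mathcal T$ whose bag contains it and call this node its *home*. For a single arc, choose the same home for both ends.

An *open end* is a subpath of a kept segment between one of its ends $e$ and a vertex $z$, its *tip*, together with a rank $r$. It may have no arcs. Its home is that of $e$, and its weight is $(3/2)^r$.

We build the hierarchy from the top. Each region $R$ receives from its parent some open ends with homes in $R$ and tips in the bags of $N(R)$. Let $\Omega(R)$ be their total weight. The root receives none. Region $R$ is processed as follows.

1. Place the weights of the received open ends at their homes. Choose a node whose removal from $R$ leaves components of weight at most $\Omega(R)/2$. Let $Z_R$ be a split containing it.
2. Consider each kept segment whose homes both lie in $R$, but not in a common component of $R-Z_R$. The path between the homes meets $Z_R$, so the segment has a vertex $z$ in a bag of $Z_R$. Cut it there into two new open ends with tip $z$ and rank 0.
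3. Consider each received or new open end, with end $e$, tip $z$ and rank $r$.
   - If its home lies in $Z_R$, it becomes a *piece* at $R$. Its ports are $(\pi_r(z),r)$ at $z$ and $(\pi_0(e),0)$ at $e$.
   - Otherwise its home lies in a child $R'$. Since $z$ lies in the bag of a node outside $R'$, the open end has a vertex $z'$ in a bag of $N(R')$. The part between $z$ and $z'$ becomes a piece at $R$, with ports $(\pi_r(z),r)$ and $(\pi_{r+1}(z'),r+1)$. The rest is passed to $R'$ with tip $z'$ and rank $r+1$.

Add the ports of all pieces at $R$ to $\Pi_R$. Each piece keeps its direction and its levels from $U^*$. Extend it by a shortest regular path from its last vertex to the port at that end. The result is a link at $R$.

Every kept segment enters step 2 exactly once, in the smallest region containing both homes. The pieces are therefore arc-disjoint, and the links have total price at most $K_Q$.

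**Lemma 13.** *In every region, the ports $(x,r)$ with $r>0$ satisfy $\sum(r+1)=O(L)$. All ranks are at most $r^*=\lceil\log_{3/2}(144L)\rceil$.*

*Proof.* A new open end is passed to a child only if the two homes of its segment differ. The segment then has more than one arc. It meets one of the at most six root paths in the bags of $Z_R$, and hence one of at most $6L$ cells. By Lemma 12 there are at most $12L$ such segments. For each child $R'$ we obtain
$$\Omega(R')\le\tfrac32\left(\tfrac12\Omega(R)+24L\right).$$
Induction gives $\Omega(R)\le144L$ for all regions, which bounds the ranks.

Each port of positive rank in $\Pi_R$ belongs to an open end received by $R$ or by one of its at most six children. Since $r+1\le2(3/2)^r$, the sum is $O(L)$. □

For $x\in V(H)$, let $\ell(x)$ be the label of $(\pi_0(x),0)$ in the regions whose bags contain $\pi_0(x)$. These regions are connected by Lemma 5, so $\ell(x)$ is well defined.

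**Lemma 14.** *Every $v\in Q$ satisfies $\ell(v)+\delta\le\varphi(v)+50\eta+20\gamma\eta J_v/h$.*

*Proof.* We follow the route of $v$. Its first vertex $x_0$ has $D(x_0)\le\eta$, so (L1) gives $\ell(x_0)\le\eta+3\delta$.

Consider a kept segment from $a$ to $b$. Consecutive pieces share a port and lie at equal or adjacent regions. We can therefore pass from the portal of $a$ to the portal of $b$ by (L2) and (L3). At a cut of rank $r$ we lose at most $\delta_r$ on the way to the port, $2\delta_r$ by rounding, and $\delta_r$ on the way back. Rank 0 occurs at one cut, and each positive rank at no more than two. The cuts thus cost at most $12\delta$. Leaving the portal of $a$ and entering that of $b$ cost at most $4\delta$ together. Hence
$$\ell(b)\le\ell(a)+\varphi(b)-\varphi(a)+16\delta.\tag{2}$$

Consider a jump from $x'$ to $x$. Its two paths and the cell between them form a connected subgraph of $H$. The portals of all vertices of this subgraph are within $w$-distance $2\eta/h+3\delta\le3\eta/h$ of $x'$. They therefore lie in one set of the cover. The anchor of this set is a port of every region whose bag meets the subgraph, and these regions are connected. Using trivial links, we can pass from the portal of $x'$ to the anchor and then to the portal of $x$. This gives
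$$\ell(x)\le\ell(x')+6\gamma\eta/h+4\delta\le\ell(x')+7\gamma\eta/h.\tag{3}$$

Summing (2) and (3) and using Lemma 12, we find
$$\ell(v)+\delta\le\varphi(v)+\eta+4\delta+2\delta J_v+16\delta\left(\frac{3\Lambda}{\lambda}+3J_v\right)+\frac{7\gamma\eta J_v}{h}.$$
The statement follows from $\delta\Lambda/\lambda=\eta$ and $\delta\le\eta/(4h)$. □

The port system depends on the unknown optimum. We next show that its claim sets can nevertheless be enumerated.

**Lemma 15.** *Without knowing $U^*$, one can compute in polynomial time a family $\mathcal F$ of sets of $O(\log n)$ claims that contains all claim sets of this port system.*

*Proof.* Replace every label greater than $\Lambda+\delta$ by $\Lambda+\delta$. This does not change the claim sets. Because of the trivial links, the labels of two ports in $\Pi_R$ with vertices $x,y$ differ by at most $d_w(x,y)+2\delta$. This remains true after the replacement.

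The at most four nodes of $N(R)\cup Z_R$ determine the root paths of $W_R$, their portals and the anchors. We encode the remaining information as follows.

*Portals.* Along one root path, the distances between consecutive portals sum to at most $L\delta$. Their labels, divided by $\delta$, form a sequence of at most $L$ integers. Its first term is at most $L$, and its absolute differences sum to at most $3L$. Writing these numbers in unary, with signs, takes $O(L)$ bits.

*Anchors.* There are $O(L)$ anchors. Each is within distance $3\gamma\eta/h=O(\delta)$ of a portal in $W_R$, so its label takes $O(1)$ further bits.

*Ports of positive rank.* List each such port under the portal of its cell on one of the root paths containing it. Write its rank $r$ in unary. On this path the cell has at most $2^r$ vertices of the form $\pi_r(z)$, so $r$ bits identify the vertex. Its label is a multiple of $\delta_r$ within $3\delta$ of the portal's label and takes $r+3$ bits. By Lemma 13, all these ports take $O(L)$ bits together.

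Thus $M_R$ can be decoded from at most four nodes and $O(L)=O(\log n)$ bits. The decoding uses only $B$, $\mathcal T$ and the cover. Let $\mathcal F$ consist of all sets decoded from such descriptions. □

**Theorem 16.** *For all fixed $\rho$, $\beta$ and $\varepsilon>0$ there is a polynomial-time algorithm that, given a planar instance of the upgrading problem with speed-up $\rho$ and detour factor $\beta$, finds a plan of price at most $K$ and cost at most $(1+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Use the family of Lemma 15 and $\mu=\delta_{r^*}/n$. Since $2^{r^*}=O(L^2)$, the number $1/\mu$ is polynomial in $n$. By Lemma 8, Algorithm 1 runs in polynomial time.

Lemma 11 gives a certificate of price at most $K_Q$ with $\operatorname{val}(v)\le\ell(v)+\delta$. By Lemmas 12 and 14, its value is at most $\sum_{v\in Q}q(v)(\varphi(v)+70\gamma\eta)$. Apply Theorem 9 with $\kappa=70\gamma$ and $k\ge(\kappa+4)\rho/\varepsilon$. □

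### 4.2 Arbitrary planar digraphs

Without a detour factor, a route that moves to a fixed portal may be unable to return. We therefore let the ports depend on the solution and only move forwards along directed paths. Thorup [2004] selects connections to directed separator paths in a similar way.

**Theorem 17.** *For all fixed $\rho$ and $\varepsilon>0$ there is an algorithm that, given a planar instance of the upgrading problem with speed-up $\rho$, finds a plan of price at most $K$ and cost at most $(1+\varepsilon)\,\mathrm{OPT}$. Its running time is $n^{O(\log^4n)}$ times a polynomial in the input size.*

*Proof.* Apply Lemma 12 with single vertices as cells, $\Delta=0$ and $\lambda=\eta/(\rho h)$. A jump is now a directed walk in $H$ of regular cost at most $2\eta/h$. We use the levels of $U^*$ on kept segments and regular levels on jumps. The route of $v$ then costs at most $\varphi(v)+2\eta J_v/h$.

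Ignore the routes with $J_v>h\Lambda/\eta$. Their total demand is at most $\eta\,q(Q)/\Lambda$, so they contribute at most $\eta\,q(Q)$ to the value of any certificate. Every other route consists of $O(\log n)$ kept segments and jumps.

*Pieces.* Choose each split to contain a centroid of its region. The hierarchy then has depth $O(\log n)$. Assign to each vertex $x$ of $H$ a region $R_x$ whose bag contains it, with $R_v=R(f_v)$ for $v\in Q$.

For a kept segment or jump from $a$ to $b$, follow the path from $R_a$ to $R_b$ in the hierarchy. At each edge of this path, the remaining walk meets the intersection of the two bags, by Lemma 5. Cut the walk at such a vertex. This gives one piece per region on the path, possibly without arcs, with both ends in the bag of that region. A kept segment is cut in the same way for all routes.

Each route is now a sequence of at most $N=O(\log^2n)$ pieces, where the bound $N$ is computable from $n$, $\rho$ and $k$. Consecutive pieces lie at equal or adjacent regions, and the last lies at $R(f_v)$. Put $\delta=\eta/(N+1)$.

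*Ports.* By Lemma 4, each bag is covered by at most $48k$ directed paths of regular cost at most $\Lambda$. For each region and each vertex $x$ of its bag, fix one such path $P$ through $x$. Let $\operatorname{pos}(x)$ be the regular cost of $P$ up to $x$.

For a route, let $x_i$ be the vertex reached after $i$ pieces, and let $t_i$ be $\eta$ plus the cost of these pieces. Let $R_i$ be the region of the $i$-th piece, and put $R_0=R_1$. For each $i$, consider the routes that have at least $i$ pieces and satisfy $t_i\le\Lambda$. Group them by
$$R_i,\qquad\text{the path }P\text{ of }x_i\text{ in }R_i,\qquad\big\lfloor(t_i-\operatorname{pos}(x_i))/\delta\big\rfloor .$$
In each group choose a *leader* whose vertex $x_i$ comes first on $P$. Make this vertex a port of rank 0 at $R_i$ and at all adjacent regions. For $i\ge1$, make the leader's $i$-th piece a link at $R_i$ with this target.

A piece chosen several times gives the same link each time. Pieces of jumps have price 0. The links therefore have total price at most $K_Q$.

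*Labels.* Consider a route in a group of step $i$ whose leader has vertex $y$. We show by induction on $i$ that
$$\ell_{R_i}(y,0)+\bar d(y,x_i)\le t_i+3(i+1)\delta.\tag{4}$$
Let $t_i'$ be the leader's value of $t_i$. We first obtain
$$\ell_{R_i}(y,0)\le t_i'+3i\delta+2\delta.$$
For $i=0$ this is (L1). For $i\ge1$, apply (4) to the leader's route at step $i-1$. The port occurring there is also a port of $R_i$, with the same label, and (L2) gives the inequality.

Since $y$ is not after $x_i$ on $P$ and both routes are in the same group,
$$\bar d(y,x_i)\le\operatorname{pos}(x_i)-\operatorname{pos}(y)\le t_i-t_i'+\delta.$$
Adding the two inequalities proves (4).

*Value and running time.* Each region has $O(N/\delta)=O(\log^4n)$ groups and at most seven neighbours. It therefore has $O(\log^4n)$ ports. Let $\mu=\delta/n$, and let $\mathcal F$ consist of all sets of at most that many claims. Lemma 8 gives the stated running time.

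Let $t$ be the last value $t_i$ on the route of $v$. If $t\le\Lambda$, then (4) and Lemma 11 give $\operatorname{val}(v)\le t+3\eta$. If $t>\Lambda$, the same bound follows from $\operatorname{val}(v)\le\Lambda$. In both cases
$$\operatorname{val}(v)\le\varphi(v)+4\eta+2\eta J_v/h.$$
Summing over $Q$ and adding the ignored routes, we can apply Theorem 9 with $\kappa=7$. It remains to choose $k\ge11\rho/\varepsilon$. □

## 5 Conclusion

On uncapacitated planar networks with bounded speed-up, the single-source BMCF(K) problem and the AAUP can be approximated within $1+\varepsilon$ without exceeding the budget. The time is polynomial for a bounded detour factor, which includes all undirected networks. By Theorem 3, such a scheme needs both planarity and the bound on the speed-up unless $\mathcal P=\mathcal{NP}$.

For arbitrary planar digraphs we obtain only quasi-polynomial time, and we do not know whether a polynomial scheme exists. The exponent in Theorem 16 grows at least exponentially with $\rho/\varepsilon$, so the algorithm is not practical. A running time of the form $g(\varepsilon,\rho,\beta)\,n^{c}$ with an absolute constant $c$ would be of interest. Finally, our routes merge freely, and the arguments do not extend to arc capacities or to sources with limited supply.
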